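# An Explicit Formula for Eliminating the Local Minima of a Quasiconvex Function

Claude

*Autonomous unpublished manuscript*

**Abstract** Al-Homidan, Hadjisavvas and Shaalan proved that a quasiconvex function $f$ on $\mathbb{R}^n$ with closed sublevel sets is a nondecreasing transform of a neatly quasiconvex function $g$, whose sublevel sets are the adjusted sublevel sets of $f$. In particular, all local minima of $g$ are global. We give a short proof in which $g(x)$ is an explicit expression in two numbers: the value $f(x)$, and the distance from $x$ to the set where $f$ is smaller than $f(x)$. The proof rests on the fact that $f$ takes only countably many values at its local minima. It needs no closedness assumption and is valid in every separable normed space. When $f$ is lower semicontinuous, so is $g$.

**Keywords** Quasiconvex Function · Neatly Quasiconvex Function · Adjusted Sublevel Sets · Local Minimum

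**Mathematics Subject Classification** 90C26 · 26B25

## 1 Introduction

The graph of a quasiconvex function may have flat parts at levels above its infimum, and these produce local minima that are not global. The usual sublevel sets do not distinguish the points of a flat part. For this reason, Aussel and Hadjisavvas [1] introduced adjusted sublevel sets, which also take into account the distance to the strict sublevel set.

Al-Homidan, Hadjisavvas and Shaalan [2, Theorem 4.1] used these sets to remove the flat parts. They showed that if $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is quasiconvex and $\{y: f(y)\le f(x)\}$ is closed for each $x$, then $f=h\circ g$, where $h$ is nondecreasing and $g$ is a neatly quasiconvex function whose sublevel sets are the adjusted sublevel sets of $f$. They asked whether $g$ can be taken lower semicontinuous when $f$ is. Cotrina [3, Corollary 2.6] answered this affirmatively, by an argument that starts from their theorem.

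To our knowledge, the proof in [2] is the only one in the literature. It obtains $g(x)$ by measuring the adjusted sublevel set at $x$. For this, one shows that these sets form a chain, studies their relative interiors, splits the chain according to dimension, and integrates a density over each set in its affine hull. The measuring step could be replaced by Rader's utility representation theorem [4]; see De Pascale and Pegon [5, Section 2.1] for a recent account, with a series over a countable base. That route still passes through the chain, and it requires the sets to be closed.

In this paper we do not measure any set. We observe that the flat parts occur at only countably many levels. At each of these levels we open a gap in the range of $f$, and we use the gap to tilt the flat part towards the strict sublevel set. This gives formula (2) below, from which the theorem follows by direct comparison of values. The argument uses no integration, dimension, relative interior, projection or representation theorem, and it applies to every quasiconvex function on a separable normed space.

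The ingredients are not new. The countability of local minimum values is classical, as is the construction of a monotone function with prescribed jumps [6, Remark 4.31]. Filling the jumps with an auxiliary variable is the device behind the distributional transform in probability [7]. From [2] we take the comparison of points first by value and then by distance, the idea of moving along a segment towards the strict sublevel set, and the definition of $h$. No result of these works is used in our proofs.

## 2 Preliminaries

Let $X$ be a real normed space, for instance $\mathbb{R}^n$. For $A\subseteq X$, we write $\overline{A}$ for the closure and $\operatorname{dist}(x,A)=\inf_{a\in A}\|x-a\|$, so that $\operatorname{dist}(x,\emptyset)=+\infty$. If $A$ is nonempty and convex, then $\operatorname{dist}(\cdot,A)$ is a convex function. We put $\tanh(+\infty)=1$. Then $\tanh$ is bounded and strictly increasing on $\mathbb{R}\cup\{+\infty\}$, and it maps $[0,+\infty]$ onto $[0,1]$.

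Given $f:X\to\mathbb{R}\cup\{+\infty\}$ and $x\in X$, we set

$$S_f(x)=\{y: f(y)\le f(x)\},\qquad S_f^<(x)=\{y: f(y)<f(x)\},\qquad \rho_x=\operatorname{dist}(x,S_f^<(x)).$$

The function $f$ is *quasiconvex* if $f(z)\le\max\{f(x),f(y)\}$ whenever $z$ lies on the segment $[x,y]$. Equivalently, all the sets $S_f(x)$ are convex. In that case, the sets $S_f^<(x)$ are convex too.

**Definition 2.1** ([1]) The *adjusted sublevel set* of $f$ at $x$ is

$$S_f^a(x)=\{y\in S_f(x): \operatorname{dist}(y,S_f^<(x))\le\rho_x\}.$$

If $x\in\arg\min f$, then $\rho_x=+\infty$ and $S_f^a(x)=S_f(x)$, in agreement with [1, 2].

**Definition 2.2** ([2]) A quasiconvex function $g$ is *neatly quasiconvex* if $\overline{S_g(x)}=\overline{S_g^<(x)}$ whenever $g(x)>\inf g$.

Every local minimum point $x$ of such a function is a global one, because $x\in S_g(x)\setminus\overline{S_g^<(x)}$.

## 3 Decomposition of Quasiconvex Functions

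The following theorem contains [2, Theorem 4.1], which is the case where $X=\mathbb{R}^n$ and all the sets $S_f(x)$ are closed.

**Theorem 3.1** *Let $X$ be a separable normed space and let $f:X\to\mathbb{R}\cup\{+\infty\}$ be quasiconvex. Then there are a neatly quasiconvex function $g:X\to\mathbb{R}$ and a nondecreasing function $h:\operatorname{Im}g\to\mathbb{R}\cup\{+\infty\}$ such that $f=h\circ g$ and $S_g(x)=S_f^a(x)$ for every $x\in X$.*

*Proof* Let $B_1,B_2,\dots$ be open balls that form a base of $X$, and let $\lambda_k=\inf_{B_k}f\in[-\infty,+\infty]$. If $\rho_x>0$, then some $B_k$ contains $x$ and misses $S_f^<(x)$. Hence

$$\rho_x>0\ \Longrightarrow\ f(x)=\lambda_k\ \text{ for some }k. \tag{1}$$

Define

$$g(x)=\tanh f(x)+\sum_{k:\,\lambda_k<f(x)}2^{-k}+(\tanh\rho_x)\sum_{k:\,\lambda_k=f(x)}2^{-k}. \tag{2}$$

– *Step (1): Comparison of values.* We claim that:

(a) if $f(y)<f(x)$, then $g(y)<g(x)$;

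(b) if $f(y)=f(x)$, then $g(y)<g(x)$ if and only if $\rho_y<\rho_x$.

In case (a),

$$g(y)\le\tanh f(y)+\sum_{\lambda_k\le f(y)}2^{-k}<\tanh f(x)+\sum_{\lambda_k<f(x)}2^{-k}\le g(x). \tag{3}$$

In case (b), $g(x)-g(y)=c\,(\tanh\rho_x-\tanh\rho_y)$ with $c=\sum_{\lambda_k=f(x)}2^{-k}$. By (1), either $c>0$ or $\rho_x=\rho_y=0$, and the claim follows.

By (a), $g(x)\le g(y)$ implies $f(x)\le f(y)$. So the rule $h(g(x))=f(x)$ defines a nondecreasing function $h$ on $\operatorname{Im}g$.

– *Step (2): The sublevel sets of $g$.* Fix $x$ and write $A=S_f^<(x)$. By (a), a point $y$ belongs to both $S_g(x)$ and $S_f^a(x)$ if $f(y)<f(x)$, and to neither if $f(y)>f(x)$. If $f(y)=f(x)$, then $\operatorname{dist}(y,A)=\rho_y$. By (b), with $x$ and $y$ interchanged, membership in either set then amounts to $\rho_y\le\rho_x$. Thus $S_g(x)=S_f^a(x)$.

This set is convex, being the intersection of the convex sets $S_f(x)$ and $\{y:\operatorname{dist}(y,A)\le\rho_x\}$. Therefore $g$ is quasiconvex.

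– *Step (3): The function $g$ is neatly quasiconvex.* Let $g(x)>\inf g$, and keep the notation $A=S_f^<(x)$. By (a) and (b), every minimizer of $f$ minimizes $g$, so $A\ne\emptyset$ and $\rho_x<+\infty$. It suffices to show that each $y\in S_g(x)=S_f^a(x)$ lies in $\overline{S_g^<(x)}$.

If $\rho_x=0$, then $y\in\overline{A}$, and $A\subseteq S_g^<(x)$ by (a). If $\rho_x>0$, fix $a\in A$ and let $z_t=(1-t)y+ta$ for $0<t<1$. By the convexity of $S_f(x)$ and of $\operatorname{dist}(\cdot,A)$,

$$f(z_t)\le f(x)\qquad\text{and}\qquad \operatorname{dist}(z_t,A)\le(1-t)\rho_x<\rho_x .$$

So either $f(z_t)<f(x)$, or $f(z_t)=f(x)$ and $\rho_{z_t}<\rho_x$. In both cases $g(z_t)<g(x)$ by Step (1). Since $z_t\to y$ as $t\to0$, the proof is complete. □

By (a) and (b), the functions $f$ and $g$ have the same global minimizers. Note also that (1) is the only property of $(\lambda_k)$ that we used. In practice, any sequence containing the values of $f$ at its local minima will do.

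**Example 3.1** Consider the function of [2, Example 4.2], given by $f(x)=-1+\sqrt{-x}$ for $x\le0$, and $f(x)=m$ for $m<x\le m+1$, $m=0,1,2,\dots$. Its local minimum values are $\lambda_k=k-2$, $k\ge1$. We have $\rho_x=0$ for $x<0$, and $\rho_x=x-m$ for $m<x\le m+1$. Formula (2) gives $g(0)=\tanh(-1)+\frac12$ and

$$g(x)=\begin{cases}\tanh f(x)+1-2^{-m-1}, & -(m+1)^2\le x<-m^2,\\[2pt] \tanh m+1-2^{-m-1}+2^{-m-2}\tanh(x-m), & m<x\le m+1.\end{cases}$$

Each horizontal step of $f$ has become a strictly increasing arc.

The semicontinuity of $g$, which on $\mathbb{R}^n$ was obtained in [3] by a further transformation, can be read off formula (2).

**Proposition 3.1** *In the setting of Theorem 3.1, if $f$ is lower semicontinuous, then so is the function $g$ defined by (2).*

*Proof* Let $\chi_k$ be equal to $1$ on the open set $\{y:f(y)>\lambda_k\}$ and to $0$ elsewhere. Put

$$\varphi_k(x)=\max\big\{\chi_k(x),\ \tanh\operatorname{dist}(x,\{y:f(y)<\lambda_k\})\big\}.$$

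Each $\varphi_k$ is nonnegative and lower semicontinuous. Its value at $x$ is $0$, $\tanh\rho_x$ or $1$, according as $f(x)<\lambda_k$, $f(x)=\lambda_k$ or $f(x)>\lambda_k$. Hence $g=\tanh f+\sum_k2^{-k}\varphi_k$. This is the supremum of its partial sums, which are lower semicontinuous. □

Separability entered the proof of Theorem 3.1 only through (1). It cannot be omitted, as we now show by a counting argument of the kind used in [2, Example 4.1].

**Example 3.2** Let $X$ be the nonseparable Hilbert space $\ell^2([0,1])$, with standard orthonormal basis $(e_t)_{t\in[0,1]}$. Set $f(x)=\sup\{t:x(t)\ne0\}$ for $x\neq 0$, and $f(0)=0$. The nonempty sublevel sets of $f$ are closed subspaces, so $f$ is quasiconvex and lower semicontinuous.

Suppose that $f=h\circ g$, with $h$ nondecreasing and $g:X\to\mathbb{R}$ neatly quasiconvex. Then $f(y)<f(x)$ implies $g(y)<g(x)$. For $0<t\le1$ we get $g(0)<g(e_t)$, so there is $u_t$ with $\|u_t-e_t\|<1$ and $g(u_t)<g(e_t)$. Since $u_t(t)\ne0$, we have $f(u_t)\ge t$, and therefore $g(e_s)<g(u_t)$ for all $s<t$. The uncountably many nonempty intervals $]g(u_t),g(e_t)[$, $0<t\le1$, are thus pairwise disjoint, a contradiction.

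## 4 Conclusions

The decomposition theorem of Al-Homidan, Hadjisavvas and Shaalan follows from one explicit formula, which tilts the flat parts of a quasiconvex function at the countably many levels where they occur. The same formula removes the closedness assumption, works in all separable normed spaces, and preserves lower semicontinuity. Without separability, the decomposition may fail.
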